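\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\tot}[1]{\langle #1\rangle}
\newcommand{\eop}{\hfill$\Box$}

\begin{document}

\title{\sc A Betting Proof of the Error Bound for Solomonoff Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The deterministic Solomonoff predictor guesses the bit to which the
universal measure gives the larger probability. Hutter showed that its
expected number of errors exceeds the expected number $E$ of any other
predictor by at most $H+\sqrt{4EH+H^2}$, where $H$ is the relative
entropy between the true and the universal measure. We prove this bound,
with the same constants, from a single bet: capital is multiplied by
$1+t$ when the Solomonoff predictor errs and by $1-t$ when its rival
errs. The bet is not profitable under the universal measure. Jensen's
inequality and one derivative in $t$ then give the theorem. The true
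conditional probabilities are never compared with the universal ones.
The same proof works for finite alphabets and losses in $[0,1]$. By a
separate short argument we also obtain Hutter's companion theorem on
probabilistic prediction of binary sequences.
\end{abstract}

\section{Introduction}\label{sec:int}

A forecaster rarely knows the law $\mu$ that generates the data.
Solomonoff \cite{Sol64} proposed to use in its place one universal
measure $\xi$, which favours sequences with short descriptions. He later
showed that the conditional probabilities of $\xi$ approach those of
every computable $\mu$ \cite{Sol78}. Hutter \cite{Hut01a} turned from
probabilities to counts of wrong guesses. His main theorem concerns the
scheme $\Theta_\xi$, which always guesses the bit that $\xi$ finds more
likely. It says that, for any predictor $\rho$, the expected numbers of
errors in the first $n$ rounds satisfy
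\begin{equation}\label{main}
  E_{n\Theta_\xi}\;\le\;E_{n\rho}+H_n+\sqrt{4E_{n\rho}H_n+H_n^2}.
\end{equation}
Here $H_n$ is the relative entropy between $\mu$ and $\xi$, which stays
bounded if $\mu$ is computable.

The earlier proofs compare $\mu$ with $\xi$ round by round
\cite{Hut01a,Hut01b,Hut03a}. The simplest one known to us is that of
\cite[Section 3.3]{Hut03a}. Even when streamlined it has five steps. It
splits $H_n$ by the chain rule. It bounds each term below by a squared
distance, using an inequality of Pinsker type. It bounds the excess error
of a round by that distance, distinguishing whether $\Theta_\xi$ agrees
with the informed predictor $\Theta_\mu$ or not. It bounds the number of
disagreements by the number of errors. Finally, it recombines the rounds
by optimizing a constant, which amounts to the Cauchy--Schwarz
inequality. Arguments based on the Hellinger distance \cite{Hut07} or on
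triangular discrimination \cite{FK21} give bounds of the same shape with
larger constants.

We replace the round-by-round comparison by one bet. If $\Theta_\xi$
makes $a$ errors on a string and $\rho$ makes $b$, pay out
$W=(1+t)^a(1-t)^b$, where $0\le t<1$. Were $\xi$ the true law,
$\Theta_\xi$ would be the best predictor, and this makes the $\xi$-mean of
$W$ at most 1. By Jensen's inequality the $\mu$-mean of $\ln W$ is at most
$H_n$, that is,
\begin{equation}\label{bet}
  E_{n\Theta_\xi}\ln(1+t)+E_{n\rho}\ln(1-t)\;\le\;H_n .
\end{equation}
This already relates the three totals in (\ref{main}). The only analysis
left is a one-line estimate of the derivative in $t$. The proof does not
split $H_n$, count disagreements or recombine rounds, and it does not pass
through $\Theta_\mu$. It does not yield the refinement in \cite{Hut03a}
in which a total squared distance replaces $H_n$.

The tools are classical, and what we contribute is their use for
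(\ref{main}). Testing a measure by betting goes back to Ville
\cite{Vil39}, and the link between capital growth and entropy to Kelly
\cite{Kel56}. The Jensen step is the easy half of the Donsker--Varadhan
formula \cite{DV75}. Potentials with error counts in the exponent are
familiar from the weighted majority algorithm \cite{LW94}. The fact that
a rival's lead over a Bayesian is a supermartingale under the mixture is
used in \cite{EKT25}. A linear tilt of $\xi$ by the loss difference, much
like our bet, appears as a Lagrange condition in \cite{Hut03b}. For
one-step classification, Yang, Eminyan, Schl\"uter and Ney
\cite[Theorem 2]{YESN24} obtained the counterpart of (\ref{bet}) with the
best $t$, by combining local bounds.

Section \ref{sec:pre} fixes the notation. Section \ref{sec:prob} proves
Hutter's theorem on probabilistic prediction, whose two hard parts turn
out to follow from one inequality between square roots. Section
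\ref{sec:det} proves the main theorem and notes its extension to bounded
losses. It can be read directly after Section \ref{sec:pre}. Theorems 1
and 2 and their parts are numbered as in \cite{Hut01a}. For background on
Kolmogorov complexity see \cite{LV97}.

\section{Preliminaries}\label{sec:pre}

We write $x_{1:n}=x_1\ldots x_n$ and $x_{<k}=x_1\ldots x_{k-1}$ for binary
strings. For a probability measure $\nu$ on infinite sequences, $\nu(s)$
is the probability of the prefix $s$, and $\nu(x|s)=\nu(sx)/\nu(s)$. If
$\nu(s)=0$, we let $\nu(\cdot|s)$ be any distribution.

Throughout, $\mu$ is an arbitrary probability measure and $\E$ is
expectation under $\mu$. We let $\xi$ be any probability measure with
$\xi(s)>0$ for all strings $s$. Their relative entropy is
\[
  H_n\;:=\;\E\ln\frac{\mu(x_{1:n})}{\xi(x_{1:n})}.
\]
The case of interest is Solomonoff's normalized universal measure $\xi$.
It satisfies $\nu(s)\le 2^{K(\nu)+O(1)}\xi(s)$ for all $s$ and all
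computable measures $\nu$, where $K$ is prefix complexity
\cite{ZL70,Sol78}. In particular it is positive, and
\begin{equation}\label{HK}
  H_n\;\le\;\ln 2\cdot K(\mu)+O(1)\qquad\mbox{for computable }\mu .
\end{equation}
Universality is used only for (\ref{HK}).

A \emph{predictor} $\rho$ assigns to each history $x_{<k}$ a distribution
$\rho(\cdot|x_{<k})$ from which it draws its guess. It need not be
computable. Its error probability in round $k$ and its expected number of
errors in $n$ rounds are
\begin{align*}
  e_{k\rho}(x_{<k})&\;:=\;\sum_{x_k}\mu(x_k|x_{<k})\,[1-\rho(x_k|x_{<k})],\\
  E_{n\rho}&\;:=\;\sum_{k=1}^n\E\,e_{k\rho}
   \;=\;\E\sum_{k=1}^n[1-\rho(x_k|x_{<k})].
\end{align*}

The bounds in \cite{Hut01a} are written as strict inequalities. This needs
$H_n>0$: if $H_n=0$, then $\mu$ and $\xi$ agree on all strings of length
at most $n$, and part $(i)$ of either theorem would read $0<0$. We prove
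strictness whenever $H_n>0$.

\section{Probabilistic Sequence Prediction}\label{sec:prob}

The choice $\rho=\mu$ gives the informed probabilistic predictor, and
$\rho=\xi$ its uninformed counterpart. Their distance is measured by
\[
  \Delta_n^{(\alpha)}\;:=\;\sum_{k=1}^n
  \E\,\bigl|\mu(1|x_{<k})-\xi(1|x_{<k})\bigr|^\alpha,\qquad\alpha=1,2.
\]

\medskip\noindent{\sc Theorem 1} (Hutter \cite{Hut01a}).
{\sl Let $\mu$ and $\xi$ be probability measures on binary sequences, with
$\xi$ positive on all strings, and let $\rho$ be any predictor. If
$H_n>0$, then
\[
\begin{array}{rl}
 i)  & |E_{n\xi}-E_{n\mu}|\;\le\;\Delta_n^{(1)}\;<\;H_n+\sqrt{2E_{n\mu}H_n},\\[1mm]
 ii) & \Delta_n^{(2)}\;\le\;\frac12H_n,\\[1mm]
 iii)& E_{n\xi}\;>\;\Delta_n^{(2)}+\frac12E_{n\mu},\\[1mm]
 iv) & E_{n\xi}\;>\;E_{n\mu}+H_n-\sqrt{2E_{n\mu}H_n}\;>\;H_n
       \quad\mbox{if }E_{n\mu}>2H_n,\\[1mm]
 v)  & e_{k\mu}\le 2e_{k\rho}\mbox{ for all }k,\quad\mbox{and}\quad
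       E_{n\mu}\le2E_{n\rho},\\[1mm]
 vi) & E_{n\xi}\;<\;2E_{n\rho}+H_n+\sqrt{4E_{n\rho}H_n}.
\end{array}
\]
If $H_n=0$, the same relations hold with weak inequalities.}

\medskip\noindent{\sc Corollary 1.}
{\sl Let $\xi$ be universal and $\mu$ computable. Then
$|E_{n\xi}-E_{n\mu}|=O(1+\sqrt{E_{n\mu}})$, and
$E_{n\xi}\le2E_{n\rho}+O(1+\sqrt{E_{n\rho}})$ for every $\rho$. In
particular, $E_{n\xi}$ is bounded if $E_{n\mu}$ is, and otherwise
$E_{n\xi}/E_{n\mu}\to1$.}

\medskip
The corollary follows from $(i)$, $(vi)$ and (\ref{HK}). The substantial
parts of the theorem are $(i)$ and $(iv)$, each of which takes an appendix
in \cite{Hut01a}. We get both by comparing the two ways in which the
$\xi$-predictor can be wrong. The entropy enters through the affinity
estimate of Bretagnolle and Huber \cite{BH79}, which we rederive. The
arguments for the other four parts are the standard ones.

\medskip\noindent{\it Proof of Theorem 1.}
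For a function $g$ of the history put $\tot{g}:=\sum_{k=1}^n\E\,g(x_{<k})$.
Let
\[
  y:=\mu(1|x_{<k}),\qquad z:=\xi(1|x_{<k}),\qquad
  h:=y\ln\frac yz+(1-y)\ln\frac{1-y}{1-z},
\]
with $0\ln0=0$. Factoring $\mu(x_{1:n})$ and $\xi(x_{1:n})$ into
conditional probabilities gives $\tot{h}=H_n$.

The two kinds of error of the $\xi$-predictor have probabilities $y(1-z)$
and $z(1-y)$. Call the larger one $p$ and the smaller one $q$. Then
$p-q=|y-z|$, and $\frac12e_{k\mu}=y(1-y)$ lies between $q$ and $p$. With
$P:=\tot{p}$ and $Q:=\tot{q}$ we thus have
\begin{equation}\label{PQ}
  E_{n\xi}=P+Q,\qquad\Delta_n^{(1)}=P-Q,\qquad 2Q\le E_{n\mu}\le2P.
\end{equation}
Let $\beta:=\sqrt{yz}+\sqrt{(1-y)(1-z)}$. Concavity of the logarithm gives
$-h/2\le\ln\beta$. Expanding the squares, we find
\[
  (\sqrt p-\sqrt q)^2\;=\;1-\beta^2\;\le\;1-e^{-h}\;\le\;h,
\]
and the last step is strict if $h>0$. Now apply $\tot{\cdot}$. Since
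$\tot{\sqrt{pq}}\le\sqrt{PQ}$ by Cauchy--Schwarz, for $H_n>0$ we obtain
\begin{equation}\label{root}
  \sqrt P-\sqrt Q\;<\;\sqrt{H_n}.
\end{equation}

Part $(i)$ follows from (\ref{PQ}) and (\ref{root}):
\[
  |E_{n\xi}-E_{n\mu}|\;\le\;P-Q\;<\;H_n+2\sqrt{QH_n}
  \;\le\;H_n+\sqrt{2E_{n\mu}H_n}.
\]
If $E_{n\mu}>2H_n$, the same two relations give
$\sqrt Q>\sqrt{E_{n\mu}/2}-\sqrt{H_n}>0$. Squaring and adding
$P\ge E_{n\mu}/2$ yields the first inequality of $(iv)$. The second holds
because $E_{n\mu}>\sqrt{2E_{n\mu}H_n}$.

For $(ii)$, use $s(1-s)\le\frac14$ to get
$h=\int_y^z\frac{s-y}{s(1-s)}\,ds\ge2(y-z)^2$. For $(iii)$, note that
$e_{k\xi}-(y-z)^2-\frac12e_{k\mu}=z(1-z)>0$. For $(v)$, note that
$y(1-y)\le\min\{y,1-y\}\le e_{k\rho}$, because $e_{k\rho}$ is a convex
combination of $y$ and $1-y$. In each case apply $\tot{\cdot}$. Part
$(vi)$ combines $(i)$ and $(v)$. If $H_n=0$, then (\ref{root}) and its
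consequences hold with weak inequalities. \eop

\section{Deterministic Sequence Prediction}\label{sec:det}

For a measure $\nu$, let $\Theta_\nu$ be the predictor that puts all its
mass on a bit of largest conditional $\nu$-probability. Ties may be broken
by any fixed rule. An average never exceeds a maximum, so for every
predictor $\rho$ and history $s$,
\begin{equation}\label{greedy}
  \sum_x\nu(x|s)\,\rho(x|s)\;\le\;\max_x\nu(x|s)
  \;=\;\sum_x\nu(x|s)\,\Theta_\nu(x|s).
\end{equation}
We need no other property of $\Theta_\nu$.

\medskip\noindent{\sc Theorem 2} (Hutter \cite{Hut01a}).
{\sl Let $\mu$ and $\xi$ be probability measures on binary sequences, with
$\xi$ positive on all strings, and let $\rho$ be any predictor. If
$H_n>0$, then
\[
\begin{array}{rl}
 i)  & 0\le E_{n\Theta_\xi}-E_{n\Theta_\mu}
       =\sum_{k=1}^n\E\,|e_{k\Theta_\xi}-e_{k\Theta_\mu}|
       <H_n+\sqrt{4E_{n\Theta_\mu}H_n+H_n^2},\\[1mm]
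 ii) & e_{k\Theta_\mu}\le e_{k\rho}\mbox{ for all }k,\quad\mbox{and}\quad
       E_{n\Theta_\mu}\le E_{n\rho},\\[1mm]
 iii)& E_{n\Theta_\xi}\;<\;E_{n\rho}+H_n+\sqrt{4E_{n\rho}H_n+H_n^2}.
\end{array}
\]
If $H_n=0$, the same relations hold with weak inequalities.}

\medskip\noindent{\sc Corollary 2.}
{\sl Let $\xi$ be universal and $\mu$ computable. Then Theorem 2 holds
with $H_n\le\ln2\cdot K(\mu)+O(1)$, so that
$E_{n\Theta_\xi}\le E_{n\rho}+O(1+\sqrt{E_{n\rho}})$ for every $\rho$. In
particular, $E_{n\Theta_\xi}$ is bounded if $E_{n\Theta_\mu}$ is, and
otherwise $E_{n\Theta_\xi}/E_{n\Theta_\mu}\to1$.}

\medskip
The corollary is immediate from (\ref{HK}). In \cite{Hut01a}, part $(iii)$
is deduced from $(i)$ and $(ii)$. We prove $(iii)$ directly, and the upper
bound in $(i)$ is its special case $\rho=\Theta_\mu$.

\medskip\noindent{\it Example.}
The following case shows where the bet comes from. Let $\xi$ be the fair
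coin, and let $\Theta_\xi$ resolve every tie by guessing 0. Let $\mu$
produce ones independently with probability $(1+t)/2$, where $0<t<1$, and
let the rival always guess 1. On a string with $a$ ones and $b$ zeros,
$\Theta_\xi$ errs $a$ times and the rival $b$ times. The likelihood ratio
$\mu/\xi$ of this string is $(1+t)^a(1-t)^b$, so (\ref{bet}) holds with
equality. The proof uses this same function of the two error counts for
all $\mu$ and $\xi$.

\medskip\noindent{\it Proof of Theorem 2.}
Inequality (\ref{greedy}) with $\nu=\mu$ gives $(ii)$, and with it the
first two relations in $(i)$. It remains to prove $(iii)$.

Let $u_k:=1-\Theta_\xi(x_k|x_{<k})$ and $v_k:=1-\rho(x_k|x_{<k})$. These
numbers lie in $[0,1]$, and their sums over $k\le n$ have the $\mu$-means
$A:=E_{n\Theta_\xi}$ and $B:=E_{n\rho}$. For $0\le t<1$ put
\[
  W(x_{1:n})\;:=\;\prod_{k=1}^n(1+t)^{u_k}(1-t)^{v_k}.
\]
By Bernoulli's inequality the $k$th factor is at most
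\[
  (1+tu_k)(1-tv_k)\;\le\;1+t(u_k-v_k).
\]
By (\ref{greedy}) with $\nu=\xi$, the right side has mean at most 1 under
$\xi(\cdot|x_{<k})$. Summing out $x_n,x_{n-1},\ldots,x_1$ in turn gives
$\sum_{x_{1:n}}\xi(x_{1:n})W(x_{1:n})\le1$. So by Jensen's inequality,
\[
  \E\ln W-H_n\;=\;\E\ln\frac{\xi W}{\mu}\;\le\;\ln\E\,\frac{\xi W}{\mu}\;\le\;0.
\]
This is (\ref{bet}): the function $f(t):=A\ln(1+t)+B\ln(1-t)$ is at most
$H_n$ on $[0,1)$.

Part $(iii)$ is trivial if $A\le B$, so let $\tau:=(A-B)/(A+B)\in(0,1]$.
For $0<t<\tau$,
\[
  f'(t)\;=\;\frac{(A+B)(\tau-t)}{1-t^2}\;>\;(A+B)(\tau-t).
\]
Since $f(0)=0$, integration over $(0,\tau)$ gives
$H_n>\frac12(A+B)\tau^2$. Thus $(A-B)^2<2H_n(A+B)$, or equivalently
$(A-B-H_n)^2<4BH_n+H_n^2$. Taking square roots gives $(iii)$. \eop

\medskip
The proof of $(iii)$ used only two facts about the errors: $u_k$ and $v_k$
are functions of $x_{1:k}$ with values in $[0,1]$, and $u_k-v_k$ has
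conditional $\xi$-mean at most 0. So consider a finite alphabet and a loss
$\ell(x,a)\in[0,1]$ for taking action $a$ when the next symbol is $x$. For
a scheme $\Lambda$ that chooses an action from the history, let
$L_{n\Lambda}:=\E\sum_{k=1}^n\ell(x_k,\Lambda(x_{<k}))$.

\medskip\noindent{\sc Theorem 3.}
{\sl Let $\mu$ and $\xi$ be probability measures on sequences over a finite
alphabet, with $\xi$ positive on all strings, and let $\ell$ take values in
$[0,1]$. Suppose that, after every history, $\Lambda_\xi$ chooses an action
of least conditional $\xi$-expected loss. Then for every scheme $\Lambda$,
\[
  L_{n\Lambda_\xi}\;\le\;L_{n\Lambda}+H_n+\sqrt{4L_{n\Lambda}H_n+H_n^2}.
\]}

This bound is stated, for the informed rival, in
\cite[Theorem 2]{Hut03b}. The proof printed there establishes the weaker
excess $2H_n+2\sqrt{L_{n\Lambda}H_n}$. The proof of the sharper form is
described as long and partly numerical, and is deferred.

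\medskip\noindent{\it Proof of Theorem 3.}
Repeat the proof of Theorem 2$(iii)$ with
$u_k:=\ell(x_k,\Lambda_\xi(x_{<k}))$ and $v_k:=\ell(x_k,\Lambda(x_{<k}))$.
The assumption on $\Lambda_\xi$ takes the place of (\ref{greedy}). \eop

\section{Conclusions}

Hutter's bound for deterministic Solomonoff prediction follows from the
optimality of $\Theta_\xi$ under $\xi$ itself. A bet against $\Theta_\xi$
cannot gain on average under $\xi$, so under $\mu$ its expected
logarithmic gain is at most $H_n$. For our bet that gain is a linear
function of the two expected error counts, and varying the stake gives the
bound with its original constants. The argument applies unchanged to
finite alphabets and losses in $[0,1]$. For probabilistic prediction of
bits, the upper and lower bounds that were proved separately both follow
from (\ref{root}).

\end{document}
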